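\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath, amsfonts, amssymb, mathtools}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Set}{\mathcal{L}}
\newcommand{\clSet}{\mathrm{cl}(\mathcal{L})}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\fnorm}[1]{\lVert#1\rVert_{\mathrm{F}}}

\begin{document}
\begin{frontmatter}
\title{Identification of a Kalman Filter: Unimodality by Averaging Two Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fitting a Kalman gain to data with the prediction error method is a non-convex problem.
Simpson and Diehl showed that its limiting cost nevertheless has a single stationary point, and that local solutions are therefore consistent.
This paper gives a simpler proof under the same assumptions.
We average a stabilizing gain with the true one, using their observability Gramians as weights.
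By Jensen's inequality, giving the true gain a small share $t$ of the average removes at least a fraction $t$ of the excess cost, so no other gain is stationary.
The gradient is never computed, and no stationarity equation is solved.
The passage to finite datasets uses only a scalar law of large numbers.
We illustrate the construction with two examples, and obtain as a by-product that local solutions converge at the rate $1/\sqrt{N}$.
\end{abstract}

\begin{keyword}
Linear system identification, Kalman filtering, Prediction error methods, Non-convex optimization.
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{section-introduction}

The gain of a Kalman filter depends on noise statistics that are seldom known.
The Prediction Error Method (PEM) avoids them by choosing the gain that best predicts the recorded outputs.
Its classical guarantees concern global minimizers~\citep{Ljung1999}, whereas numerical solvers return stationary points.
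\citet{Simpson2026} closed this gap when the gain is the only unknown.
Their main theorem states that the true gain is the only stationary point of the limiting cost, and they deduce that stationary points of the sample cost are strongly consistent.

Their proof solves the stationarity condition.
It differentiates a Lyapunov equation in a specially constructed direction, shows by a series expansion that this direction is zero, rewrites this fact as a Sylvester equation, and iterates that equation.
The statistical part then combines a uniform law of large numbers for families of filters with an analysis of transient covariances.

This paper replaces the first argument with one observation: \emph{a Gramian-weighted average of two gains costs no more than the average of their costs}.
Proving it takes one trace identity and Jensen's inequality for a square.
In the statistical part, we write the sample cost as a linear function of the sample covariances of the noise.
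These do not depend on the gain, so an ordinary law of large numbers is enough.

Unimodality results go back to~\citet{Astrom1974} for scalar ARMA models.
For Kalman gains, \citet{Talebi2023} prove gradient dominance of the prediction cost, and \citet{Belabbas2025} treat the predictor-corrector form by factoring the gradient through an observability Gramian.
Both rely on an explicit gradient formula.
The ingredients of our proof have other sources.
Averaging gains with Lyapunov matrices as weights is a known way to preserve stability in gain scheduling~\citep{Stilwell1999, Stoustrup2009}.
It amounts to following a straight segment in the variables that turn gain design into a linear matrix inequality~\citep{Bernussou1989}.
The principle that such hidden convexity excludes spurious stationary points is developed in~\citet{Sun2021, Mohammadi2022, Umenberger2022, Zheng2024}, which are closest to our approach.
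Our contribution is a direct form of this principle for the present theorem, with no lifted problem, Schur complement or Riccati equation.
The reduction to sample covariances is a classical device in time series analysis, see e.g.~\citet{Hannan1973}.

\paragraph*{Outline of this paper.}
Sections~\ref{section-problem} and~\ref{section-method} describe the system and the estimator.
Section~\ref{section-local} proves unimodality and consistency.
Section~\ref{section-examples} contains the examples, Section~\ref{section-extensions} derives the convergence rate, and Section~\ref{section-conclusion} concludes.

\paragraph*{Notation.}
We write $\norm{x}_W^2 = x^\top W x$.
For matrices, $\norm{\cdot}$ is the spectral norm, $\fnorm{\cdot}$ the Frobenius norm, $\rho(\cdot)$ the spectral radius, and $\preccurlyeq$ the semi-definite order.
Gradients refer to the inner product $\langle X, Y \rangle = \Tr(X^\top Y)$.
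The closure of $\Set$ is $\clSet$, and $\delta_{ij}$ is the Kronecker symbol.

\section{Problem Statement}\label{section-problem}

We work in the setting of~\citet{Simpson2026}.
Inputs $u_k \in \R^p$ and outputs $y_k \in \R^q$ are recorded for $k = 0, \dots, N$ from the innovation model
\begin{subequations}\label{eq-system}
\begin{align}
x_{k+1} &= A x_k + B u_k + L^\star e_k, \\
y_k &= C x_k + e_k,
\end{align}
\end{subequations}
with state $x_k \in \R^n$.
The unknown is the gain $L^\star$, which is sought in a given set $\Set \subset \R^{n \times q}$.
A gain $L$ is called \emph{stabilizing} if $\rho(A - LC) < 1$.
Such gains form an open set.

\begin{assum}[System and noise]\label{assum-system}
~
\begin{enumerate}[a)]
\item $A$, $B$, $C$ and $x_0$ are given.
\item $(A, C)$ is observable, and $C$ has rank $q$.
\item $L^\star$ is stabilizing and belongs to $\Set$.
\item The $e_k$ are independent, with $\E[e_k] = 0$, $\E[e_k e_k^\top] = S^\star \succ 0$ and $m_4 \coloneqq \sup_k \E[\norm{e_k}^4] < \infty$.
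\end{enumerate}
\end{assum}

\section{The prediction error method}\label{section-method}

A candidate gain $L$ defines a predictor through $\hat{x}_0(L) = x_0$ and
\begin{equation}\label{eq-predictor}
\hat{x}_{k+1}(L) = (A - LC) \hat{x}_k(L) + B u_k + L y_k.
\end{equation}
Given a weight $W \succ 0$, the PEM minimizes over $L \in \Set$ the cost
\begin{equation}\label{eq-PEM}
V_N(L) \coloneqq \frac{1}{N} \sum_{k=1}^N \norm{y_k - C \hat{x}_k(L)}_W^2.
\end{equation}

\begin{assum}[Uniform stability]\label{assum-set}
There are $\gamma > 0$ and $\lambda \in (0,1)$ such that
\begin{equation}\label{eq-uniform}
\norm{(A - LC)^i} \leq \gamma \lambda^i \quad \text{for all } L \in \Set, \ i \in \N.
\end{equation}
\end{assum}
The case $i = 1$ bounds $LC$, and hence $L$, since $C$ has a right inverse.
As~\eqref{eq-uniform} passes to limits, $\clSet$ is a compact set of stabilizing gains.
Both assumptions are in force from now on.

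\section{Consistency of local solutions}\label{section-local}

For a gain $L$, we abbreviate
\begin{equation*}
F \coloneqq A - LC, \qquad \Delta \coloneqq L - L^\star.
\end{equation*}
By~\eqref{eq-system} and~\eqref{eq-predictor}, the error $z_k \coloneqq \hat{x}_k(L) - x_k$ starts at zero and satisfies
\begin{equation}\label{eq-error}
z_{k+1} = F z_k + \Delta e_k, \quad y_k - C \hat{x}_k(L) = e_k - C z_k.
\end{equation}
If $L$ is stabilizing, the steady-state covariance $\bar{\Sigma} \succcurlyeq 0$ of $z_k$ and the limiting cost $\bar{V}$ are defined by
\begin{align}
\bar{\Sigma} &= F \bar{\Sigma} F^\top + \Delta S^\star \Delta^\top, \label{eq-Sigma} \\
\bar{V}(L) &\coloneqq \Tr(W S^\star) + J(L), \quad J(L) \coloneqq \Tr(\bar{\Sigma} C^\top W C). \label{eq-Vbar}
\end{align}
We call $J$ the \emph{excess cost}.
It is smooth on the set of stabilizing gains, because~\eqref{eq-Sigma} is then a nonsingular linear system with coefficients polynomial in $L$.

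The link between $V_N$ and $\bar{V}$ is the following lemma, whose short proof is in the Appendix.
It is not needed for unimodality.

\begin{lem}[Convergence of the gradients]\label{lem-gradients}
With probability one,
\begin{equation*}
\eta_N \coloneqq \sup_{L \in \Set} \fnorm{\nabla V_N(L) - \nabla \bar{V}(L)} \xrightarrow[N \to \infty]{} 0.
\end{equation*}
\end{lem}

Next comes the main theorem of~\citet{Simpson2026}.

\begin{thm}[Unimodality of the limit]\label{thm-unimodality}
For every stabilizing gain $L$, and in particular for every $L \in \clSet$,
\begin{equation*}
\nabla \bar{V}(L) = 0 \quad \iff \quad L = L^\star.
\end{equation*}
\end{thm}

\begin{pf}
Multiply~\eqref{eq-Sigma} by any symmetric matrix $P$ and take traces.
Combined with~\eqref{eq-Vbar}, this gives
\begin{equation}\label{eq-identity}
\begin{split}
J(L) = {} & \Tr\big(S^\star \Delta^\top P \Delta\big) \\
& + \Tr\big(\bar{\Sigma} \, [F^\top P F + C^\top W C - P]\big).
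\end{split}
\end{equation}
The bracket vanishes when $P$ is the observability Gramian $G(L) \coloneqq \sum_{i \geq 0} (C F^i)^\top W C F^i$.
This matrix is positive definite: if $C F^i x = 0$ for all $i$, then $F^i x = A^i x$ by induction, and $x = 0$ by observability.
Hence
\begin{equation}\label{eq-J}
J(L) = \Tr\big(S^\star \Delta^\top G(L) \Delta\big)
\end{equation}
is zero at $L^\star$ and positive elsewhere, which proves ``$\Leftarrow$''.

For ``$\Rightarrow$'', put $P_0 \coloneqq G(L)$ and $P_1 \coloneqq G(L^\star)$, and define for $t \in [0,1]$ the averages
\begin{equation}\label{eq-average}
\begin{split}
P_t &\coloneqq (1-t) P_0 + t P_1, \\
L_t &\coloneqq P_t^{-1} \big( (1-t) P_0 L + t P_1 L^\star \big).
\end{split}
\end{equation}
Any average $M_t = P_t^{-1}((1-t) P_0 M_0 + t P_1 M_1)$ obeys Jensen's inequality
\begin{equation*}
M_t^\top P_t M_t \preccurlyeq (1-t) M_0^\top P_0 M_0 + t M_1^\top P_1 M_1,
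\end{equation*}
since the gap equals $(1-t) E_0^\top P_0 E_0 + t E_1^\top P_1 E_1$ with $E_j = M_j - M_t$.
Both $\Delta_t \coloneqq L_t - L^\star$ and $F_t \coloneqq A - L_t C$ are such averages.
As $\Delta_1 = 0$ and $F_j^\top P_j F_j = P_j - C^\top W C$ for $j = 0, 1$, we get
\begin{align*}
\Delta_t^\top P_t \Delta_t &\preccurlyeq (1-t) \Delta^\top P_0 \Delta, \\
F_t^\top P_t F_t &\preccurlyeq P_t - C^\top W C.
\end{align*}
For small $t$, the gain $L_t$ is stabilizing by continuity.
Inserting these two bounds in~\eqref{eq-identity}, written for $L_t$ and $P_t$, yields
\begin{equation}\label{eq-decrease}
J(L_t) \leq (1-t) J(L).
\end{equation}
Thus the slope of $\bar{V}$ along the smooth curve $L_t$ is at most $-J(L)$ at $L_0 = L$.
If $\nabla \bar{V}(L) = 0$, this forces $J(L) = 0$, that is, $L = L^\star$.
\hfill\qed
\end{pf}

The same slope also measures the distance to $L^\star$, which gives consistency.

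\begin{thm}[Consistency of stationary points]\label{thm-consistency}
Suppose that $\hat{L}_N \in \Set$ and $\nabla V_N(\hat{L}_N) = 0$ for each $N$.
Then $\hat{L}_N \to L^\star$ with probability one.
\end{thm}

\begin{pf}
By~\eqref{eq-average}, $L_t = L - t P_t^{-1} P_1 \Delta$, so the bound on the slope reads
\begin{equation}\label{eq-slope}
J(L) \leq \big\langle \nabla \bar{V}(L), \, G(L)^{-1} G(L^\star) \Delta \big\rangle.
\end{equation}
Since $G$ is continuous and $\clSet$ is compact, there is $\mu > 0$ such that $S^\star \succcurlyeq \mu I$ and $G(L) \succcurlyeq \mu I$ on $\clSet$.
On this set, \eqref{eq-J} gives $J(L) \geq \mu^2 \fnorm{\Delta}^2$, and the Cauchy--Schwarz inequality turns~\eqref{eq-slope} into
\begin{equation}\label{eq-error-bound}
\fnorm{L - L^\star} \leq \kappa \fnorm{\nabla \bar{V}(L)}, \quad \kappa \coloneqq \norm{G(L^\star)} / \mu^3.
\end{equation}
Therefore $\fnorm{\hat{L}_N - L^\star} \leq \kappa \eta_N$, and Lemma~\ref{lem-gradients} applies.
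\hfill\qed
\end{pf}

\begin{cor}[Consistency of local minimizers]
Any sequence of local minimizers of $V_N$ lying in the interior of $\Set$ converges to $L^\star$ with probability one.
\end{cor}

\begin{pf}
The gradient of $V_N$ vanishes at such points, so Theorem~\ref{thm-consistency} covers them.
\hfill\qed
\end{pf}

\section{Numerical Examples}\label{section-examples}

The two examples below can be checked by hand from~\eqref{eq-J} and~\eqref{eq-average}.
In both, $C = W = S^\star = I$.

\paragraph*{A one-dimensional example.}
Take $A = 0.9$ and $L^\star = 0.8$, as in the first example of~\citet{Simpson2026}.
Then
\begin{equation*}
G(L) = \frac{1}{1 - (0.9 - L)^2}, \qquad J(L) = (L - 0.8)^2 \, G(L).
\end{equation*}
Starting from $L = 0$, where $J \approx 3.37$, we find $L_{1/2} \approx 0.129$ and $J(L_{1/2}) \approx 1.11$, less than half the initial value.
Here the weights only change the speed at which $L_t$ runs through the segment from $L$ to $L^\star$.

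\paragraph*{A two-state example.}
With more states, the weights also bend the path, and this is essential.
Take $A = 0$ and
\begin{equation*}
L = \begin{bmatrix} 0 & 4 \\ 0 & 0 \end{bmatrix}, \qquad
L^\star = \begin{bmatrix} 0 & 0 \\ 4 & 0 \end{bmatrix}.
\end{equation*}
Both gains are nilpotent, hence stabilizing.
Their ordinary midpoint has eigenvalues $\pm 2$ and is not stabilizing.
The Gramians are $P_0 = \mathrm{diag}(1, 17)$ and $P_1 = \mathrm{diag}(17, 1)$, so the weighted midpoint is
\begin{equation*}
L_{1/2} = \frac{1}{9} \begin{bmatrix} 0 & 2 \\ 2 & 0 \end{bmatrix}.
\end{equation*}
This gain is stabilizing, and it lowers the excess cost from $288$ to $1160/77 \approx 15.1$.

\section{Extensions}\label{section-extensions}

\citet{Simpson2026} observe errors of order $1/\sqrt{N}$ in simulations, and list the convergence speed of local solutions among their open questions.
The estimates above provide this rate, even if the solver stops at a nonzero gradient.

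\begin{prop}[Convergence speed]\label{prop-rate}
For all $N \geq 1$ and all $L \in \Set$,
\begin{equation*}
\fnorm{L - L^\star} \leq \kappa \big( \fnorm{\nabla V_N(L)} + \eta_N \big),
\end{equation*}
and $\E[\eta_N] = \mathcal{O}(1/\sqrt{N})$.
\end{prop}
The proof is in the Appendix.
In particular, the estimates of Theorem~\ref{thm-consistency} satisfy $\E[\fnorm{\hat{L}_N - L^\star}] = \mathcal{O}(1/\sqrt{N})$.

\section{Conclusion}\label{section-conclusion}

The limiting PEM cost has no spurious stationary point because every incorrect stabilizing gain is improved, to first order, by averaging it with the true gain.
This one inequality gives unimodality and, together with a scalar law of large numbers, the consistency of local solutions.
The argument uses that $A$ and $C$ are common to the two averaged filters.
It would be interesting to know which parameterizations of these matrices admit a similar average.

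\appendix
\section{Technical proofs}

We use Rajchman's strong law of large numbers~\citep[Theorem 5.1.2]{Chung2001}: if real random variables $X_k$ are pairwise uncorrelated and $\sup_k \E[X_k^2] < \infty$, then $\frac{1}{N} \sum_{k=1}^N (X_k - \E[X_k]) \to 0$ almost surely.

\paragraph*{Proof of Lemma~\ref{lem-gradients}.}
Set $e_k \coloneqq 0$ for $k < 0$.
By~\eqref{eq-error}, the prediction error at time $k$ is $\sum_{i \geq 0} H_i e_{k-i}$, where $H_0 \coloneqq I$ and $H_i \coloneqq -C F^{i-1} \Delta$ for $i \geq 1$.
With $R_N^{ij} \coloneqq \frac{1}{N} \sum_{k=1}^N e_{k-j} e_{k-i}^\top$, we have
\begin{align*}
V_N(L) &= \sum_{i,j \geq 0} \Tr\big(H_i^\top W H_j R_N^{ij}\big), \\
\bar{V}(L) &= \sum_{i \geq 0} \Tr\big(H_i^\top W H_i S^\star\big).
\end{align*}
The first sum is finite.
The second comes from the solution $\bar{\Sigma} = \sum_{i \geq 0} F^i \Delta S^\star (F^i \Delta)^\top$ of~\eqref{eq-Sigma}.

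By~\eqref{eq-uniform} and the product rule, $H_i$ and its partial derivatives in $L$ are bounded on $\Set$ by a constant times $a_i \coloneqq (i+1) \lambda^i$.
Bounds of this form also hold near any stabilizing gain, because a stable matrix is a strict contraction in some norm.
We may thus differentiate term by term, and obtain a deterministic constant $c$ such that
\begin{equation}\label{eq-eta}
\eta_N \leq c \sum_{i,j \geq 0} a_i a_j \fnorm{R_N^{ij} - \delta_{ij} S^\star}.
\end{equation}

Fix $i$, $j$ and one entry $X_k$ of the matrix $e_{k-j} e_{k-i}^\top$.
Then $\E[X_k^2] \leq m_4$, and the $X_k$ are pairwise uncorrelated.
Indeed, they are independent if $i = j$.
If $i \neq j$, the most recent innovation appears only once in $X_k$, and only once in $X_k X_l$ for $k \neq l$, so both have mean zero.
Moreover, $\E[e_{k-j} e_{k-i}^\top] = \delta_{ij} S^\star$ for $k \geq i$.
By the strong law, almost surely $R_N^{ij} \to \delta_{ij} S^\star$ for all of the countably many pairs $(i,j)$.

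On this event, the Cauchy--Schwarz inequality gives
\begin{equation*}
\fnorm{R_N^{ij}} \leq \frac{1}{N} \sum_{k=0}^N \norm{e_k}^2 = \frac{\norm{e_0}^2}{N} + \Tr(R_N^{00}),
\end{equation*}
which is bounded independently of $N$, $i$ and $j$.
Since $\sum_i a_i < \infty$, the series in~\eqref{eq-eta} tends to zero by dominated convergence.
\hfill\qed

\paragraph*{Proof of Proposition~\ref{prop-rate}.}
The inequality follows from~\eqref{eq-error-bound} and the definition of $\eta_N$.
The $N$ terms of $R_N^{ij}$ are entrywise uncorrelated, and each satisfies $\E[\fnorm{e_{k-j} e_{k-i}^\top}^2] \leq m_4$.
Their means equal $\delta_{ij} S^\star$, except possibly for the terms with $k < i$, which are zero.
Hence
\begin{equation*}
\E\big[\fnorm{R_N^{ij} - \delta_{ij} S^\star}\big] \leq \sqrt{\frac{m_4}{N}} + \frac{i}{N} \fnorm{S^\star}.
\end{equation*}
Taking expectations in~\eqref{eq-eta} and using $\sum_i (i+1) a_i < \infty$ gives $\E[\eta_N] = \mathcal{O}(1/\sqrt{N})$.
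\hfill\qed

\end{document}
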